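\documentclass{article}

\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Obnoxious Facility Location With Predictions:\\ A Short Proof in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Istrate and Bonchi\c{s} showed that majority voting, biased towards a predicted location, is a strategyproof, $\frac{3+\lambda}{1-\lambda}$-robust and $\frac{3-\lambda}{1+\lambda}$-consistent way to place an obnoxious facility on a segment or in a square. We give a short proof of their theorem, in which both bounds come from one inequality and no case analysis is needed. The proof works unchanged for hypercubes of every dimension. The same method handles circles and trees.
\end{abstract}

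\section{Introduction}

An \emph{algorithm with predictions} \cite{lv,psk} receives, along with its input, a piece of advice that may be wrong. It is judged by its \emph{consistency}, the guarantee when the advice is right, and by its \emph{robustness}, the guarantee when the advice is arbitrary. Agrawal et al.\ \cite{abgot} and Xu and Lu \cite{xl} brought these measures to mechanism design, where the input is held by agents who may lie about it.

In \emph{obnoxious facility location} each agent wants the facility to be far away from her. On a segment, a majority vote between the two endpoints is group strategyproof and 3-approximate \cite{cyz}. Istrate and Bonchi\c{s} \cite{ib} added $\lambda n$ votes for a predicted endpoint to those of the $n$ agents, and on a square they held one such election per coordinate. Their main theorem \cite[Theorem 1]{ib} gives the same tradeoff between robustness and consistency in both spaces.

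Most of their proof concerns the square. It reduces to corners by convexity, moves the agents of each quadrant to an extremal position, checks an inequality involving $\sqrt2$ and $\sqrt5$, and justifies the move by cutting the square into eight triangles. This is done once for robustness and again for consistency, with further cases for the positions of the optimum and the output. We know of no other proof for the square. Dimensions three and higher are left open in \cite{ib}.

\subsection{Contributions and Outline}

We prove all of \cite[Theorem 1]{ib}, in every dimension (Theorem~\ref{thm:cube}). The idea is to summarize the votes of an agent by \emph{one point on the segment from the output to the optimum}. The two bounds then take the expansion of one square, one exchange of sums and two triangle inequalities. No outside result is used. As a by-product we get short proofs of the bounds of \cite{ib} for circles and trees (Theorems~\ref{thm:circle} and~\ref{thm:tree}). We do not revisit the separate results of that paper on lower bounds and dual preferences.

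Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the theorems. Section~\ref{sec:idea} contains the step that their proofs share. Section~\ref{sec:cube} completes the proof of the main theorem, and Section~\ref{sec:networks} treats circles and trees. Section~\ref{sec:related} describes what we owe to earlier work, and Section~\ref{sec:conclusions} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

Agents $1,\ldots,n$ have private locations $x_1,\ldots,x_n$ in a compact metric space $(X,d)$. A facility at $y$ gives agent $i$ utility $d(x_i,y)$, and has \emph{social welfare}
\[
SW(y)=\sum_{i=1}^n d(x_i,y).
\]
We write $OPT=\max_{y\in X}SW(y)$. A \emph{mechanism with predictions} maps the reported locations and a prediction $P$ to an output $z\in X$. It is \emph{strategyproof} if no agent can strictly gain by a false report. It is \emph{group strategyproof} if no nonempty coalition has false reports from which all its members strictly gain.

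\begin{definition}
A mechanism is \emph{$\gamma$-robust} if, under truthful reports, $OPT\le\gamma\cdot SW(z)$ for all locations and predictions. It is \emph{$\beta$-consistent} if $OPT\le\beta\cdot SW(z)$ whenever, in addition, $SW(P)=OPT$.
\end{definition}

The hypercube $[0,1]^k$ carries the Euclidean distance. Circles have length $1$. Trees have finitely many edges, and include the interior points of those edges. On circles and trees, distance is the length of a shortest path. A point of a tree is \emph{peripheral} if it is an end of a longest path.

\section{Results}
\label{sec:results}

Algorithm~\ref{alg} is the mechanism of \cite{ib} for hypercubes. As in that paper, the prediction is a corner, and the parameter $\lambda$ says how far it is trusted.

\begin{algorithm}
\SetKwInOut{Input}{Input}
\SetKwInOut{Pred}{Prediction}
\Input{$x_1,\ldots,x_n\in[0,1]^k$ and $\lambda\in[0,1)$.}
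\Pred{$P=(p_1,\ldots,p_k)\in\{0,1\}^k$.}
\For{$j=1,\ldots,k$}{
agent $i$ votes for $1$ if $x_{ij}\le1/2$, and for $0$ otherwise\;
$p_j$ receives a bonus of $\lambda n$\;
$z_j$ is the value with the larger total, a tie going to $p_j$\;
}
\Return $z=(z_1,\ldots,z_k)$.
\caption{Robust coordinatewise voting \cite{ib}.}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:cube}
For all $k\ge1$ and $\lambda\in[0,1)$, Algorithm~\ref{alg} is strategyproof, $\frac{3+\lambda}{1-\lambda}$-robust and $\frac{3-\lambda}{1+\lambda}$-consistent. For $k=1$ it is group strategyproof. For $k\ge2$ it is not: for every $n\ge2$ there is an instance that two agents can jointly manipulate.
\end{theorem}

The cases $k=1,2$ are \cite[Theorem 1]{ib}.

On circles and trees, the mechanisms of \cite{ib} hold a single election. The candidates are $P$, which again has a bonus of $\lambda n$, and a fixed point $Q$ farthest from $P$. Here $\lambda=1$ is also allowed, in which case no robustness bound is claimed. On a circle, agents in the arc $(P+1/4,P+3/4]$ vote for $P$, the others vote for $Q$, and a tie goes to $P$.

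\begin{theorem}\label{thm:circle}
The mechanism for circles is group strategyproof, $\frac{3+\lambda}{1-\lambda}$-robust and $\frac{3-\lambda}{1+\lambda}$-consistent.
\end{theorem}

On a tree, let $P$ be peripheral and let $m$ be the midpoint of the path from $P$ to $Q$. Agents in the component of $X\setminus\{m\}$ that contains $Q$ vote for $P$, the others vote for $Q$, and a tie goes to $Q$.

\begin{theorem}\label{thm:tree}
For peripheral predictions, the mechanism for trees is group strategyproof, $\frac{3+\lambda}{1-\lambda}$-robust and $\frac{3-\lambda}{1+\lambda}$-consistent.
\end{theorem}

\begin{remark}
Theorems 2 and 3 of \cite{ib} are printed with robustness $\frac{3+\lambda}{1+\lambda}$, while their proofs arrive at $\frac{3+\lambda}{1-\lambda}$. The first value is a misprint. For $\lambda>0$, put one agent at $P$ and another just past the midpoint of a shortest path from $P$ to $Q$. Then $P$ wins, and $SW(Q)/SW(P)$ is arbitrarily close to $3>\frac{3+\lambda}{1+\lambda}$.
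\end{remark}

\section{Proof Idea for Theorems~\ref{thm:cube}, \ref{thm:circle} and~\ref{thm:tree}}
\label{sec:idea}

To compare the output $z$ with a rival location $y$, we choose for each agent $i$ a point $q_i$ that she likes no better than $z$. If $q_i$ is near $y$, she has little to gain from $y$. If $q_i$ is far from $z$, she is already well off.

\begin{lemma}\label{lem:metric}
Suppose that $d(x_i,q_i)\le d(x_i,z)$ for all $i$, and that some $q_i\ne z$. Then $SW(z)>0$ and, for every $y\in X$,
\[
\frac{SW(y)}{SW(z)}\le 1+2\,\frac{\sum_i d(q_i,y)}{\sum_i d(q_i,z)}.
\]
\end{lemma}

\begin{proof}
The triangle inequality and the hypothesis give
\[
d(x_i,y)-d(x_i,z)\le d(q_i,y)
\qquad\text{and}\qquad
d(x_i,z)\ge\tfrac12\,d(q_i,z).
\]
Sum each inequality over $i$, and divide the first sum by the second.
\end{proof}

For incentives we need only the following property of an election between two fixed candidates, with a fixed bonus and tie rule.
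\begin{quote}
$(*)$ If a coalition changes the winner by lying, then one of its members truthfully votes for the original winner.
\end{quote}
Otherwise the original winner would keep all its votes, and would win again.

\section{Proof of Theorem~\ref{thm:cube}}
\label{sec:cube}

An agent may agree with the output in some coordinates and not in others. The more she agrees, the farther from $z$ we can place her point $q_i$ on the segment from $z$ to $y$.

\begin{lemma}\label{lem:cube}
Let $z\in\{0,1\}^k$, $y\in[0,1]^k$ and $0<\alpha\le1$. Suppose that at least $\alpha n$ agents vote for $z_j$ in each coordinate $j$ with $y_j\ne z_j$. Then
\[
SW(y)\le\Big(\frac2\alpha-1\Big)SW(z).
\]
\end{lemma}

\begin{proof}
Let $W_i$ be the set of coordinates $j$ in which agent $i$ votes for $z_j$, so that $|x_{ij}-z_j|\ge1/2$ for $j\in W_i$. Keeping these sets, reflect the cube so that $z=0$. We may assume $y\neq0$. Put
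\[
t_i=\frac{1}{\|y\|^2}\sum_{j\in W_i}y_j^2\in[0,1],
\qquad q_i=t_i\,y .
\]
All coordinates are nonnegative, and $y_j\le1\le2x_{ij}$ for $j\in W_i$. Hence $t_i\|y\|^2\le2\langle x_i,y\rangle$, and so
\[
\|x_i-q_i\|^2=\|x_i\|^2+t_i\big(t_i\|y\|^2-2\langle x_i,y\rangle\big)\le\|x_i\|^2 .
\]
Each $j$ with $y_j\ne0$ lies in at least $\alpha n$ of the sets $W_i$, so $\sum_i t_i\ge\alpha n>0$. Lemma~\ref{lem:metric} now gives
\[
\frac{SW(y)}{SW(z)}\le1+2\,\frac{\sum_i(1-t_i)}{\sum_i t_i}
=\frac{2n}{\sum_i t_i}-1\le\frac2\alpha-1.\qedhere
\]
\end{proof}

Now let $z$ be the output of Algorithm~\ref{alg}. We have $z_j=p_j$ exactly when at least $\frac{1-\lambda}{2}n$ agents vote for $p_j$. Otherwise more than $\frac{1+\lambda}{2}n$ agents vote for $z_j$.

\medskip\noindent\textbf{Robustness:}
In every coordinate, at least $\frac{1-\lambda}{2}n$ agents vote for $z_j$. Lemma~\ref{lem:cube} with $\alpha=\frac{1-\lambda}{2}$ gives $SW(y)\le\frac{3+\lambda}{1-\lambda}SW(z)$ for all $y$.

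\medskip\noindent\textbf{Consistency:}
In every coordinate with $p_j\ne z_j$, at least $\frac{1+\lambda}{2}n$ agents vote for $z_j$. Lemma~\ref{lem:cube} with $y=P$ and $\alpha=\frac{1+\lambda}{2}$ gives $SW(P)\le\frac{3-\lambda}{1+\lambda}SW(z)$.

\medskip\noindent\textbf{Strategyproofness:}
By $(*)$, agent $i$ can change only those coordinates in which she truthfully votes for $z_j$. Each such change takes $|x_{ij}-z_j|$ from at least $1/2$ to at most $1/2$, so her distance to the facility does not grow.

\medskip\noindent\textbf{Group strategyproofness for $k=1$:}
By $(*)$, a coalition that changes the output has a member who truthfully votes for the old output. She does not gain.

\medskip\noindent\textbf{Manipulation for $k\ge2$:}
Take $k=2$, $P=(1,1)$ and $h=\lceil\frac{1-\lambda}{2}n\rceil$, so that $1\le h\le n-1$. Place two agents at $(\frac13,1)$ and $(1,\frac13)$, another $h-1$ at $(0,0)$, and the rest at $(1,1)$. In each coordinate exactly $h$ agents vote for $1$, so the output is $(1,1)$. If the first two agents both report $(1,1)$, each count falls to $h-1$ and the output becomes $(0,0)$. The utility of each of the two rises from $2/3$ to $\sqrt{10}/3$. For $k>2$, pad all locations and reports, and $P$, with zeros; the added coordinates of the output are not affected by the lie. \qed

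\section{Proofs of Theorems~\ref{thm:circle} and~\ref{thm:tree}}
\label{sec:networks}

In both mechanisms each agent votes for a candidate that she weakly prefers, so group strategyproofness follows from $(*)$.

Let $v$ be the number of agents who vote for the output $z$. As before, $v\ge\frac{1-\lambda}{2}n$ always, and $v\ge\frac{1+\lambda}{2}n$ if $z=Q$. Consistency is trivial if $z=P$. It therefore suffices to show, for $v>0$, that
\begin{equation}\label{eq:goal}
\frac{OPT}{SW(z)}\le\max\Big(3,\frac{2n}{v}-1\Big),
\qquad\text{and}\qquad
\frac{SW(P)}{SW(z)}\le\frac{2n}{v}-1\ \text{ if }z=Q.
\end{equation}

\subsection{Circles}

Let $z'$ be the losing candidate, which is antipodal to $z$. Take $q_i=z'$ if agent $i$ votes for $z$, and $q_i=z$ otherwise. By Lemma~\ref{lem:metric},
\[
\frac{SW(y)}{SW(z)}\le1+\frac4v\Big(v\,d(z',y)+(n-v)\,d(z,y)\Big).
\]
Since $d(z',y)+d(z,y)=1/2$, the right side is a convex combination of $3$ and $2n/v-1$. It equals $2n/v-1$ when $y=z'$. This proves \eqref{eq:goal}. \qed

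\subsection{Trees}

Let $r=d(P,Q)/2$, so that the tree has diameter $2r$, and fix $y\ne z$. The path from $y$ to one of $P,Q$ passes through $m$, and hence $d(m,y)\le r$. If agent $i$ votes for $z$, her path to $z$ also passes through $m$, so
\[
d(x_i,y)\le d(x_i,m)+r=d(x_i,z).
\]
Take $q_i=y$ for these $v$ agents and $q_i=z$ for the others. Lemma~\ref{lem:metric} gives $SW(y)/SW(z)\le2n/v-1$, which proves \eqref{eq:goal}. \qed

\section{Related Work}
\label{sec:related}

The mechanisms studied here are due to Istrate and Bonchi\c{s} \cite{ib}, as are the theorems, apart from the range $k\ge3$. Our incentive arguments are the usual ones for voting, and our manipulation adapts their eight-agent example to all $\lambda$ and $n$. Without predictions, the ratio $3$ on segments, circles and trees goes back to Cheng, Yu and Zhang \cite{cyz}. Chan, Lin and Wang \cite{clw} analyze majority voting on a segment, for $L_p$ objectives, by pairing agents across the midpoint. Counting a prediction as a block of fictitious agents is a device from \cite{abgot}.

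Lemma~\ref{lem:metric} is a variant of a standard argument on the distortion of voting rules. Anshelevich et al.\ \cite{abeps} bound the ratio of the social costs of two alternatives by $2n/v-1$ when $v$ voters prefer the first. Passing through a different intermediate alternative for each voter is also familiar in that area; see, e.g., \cite{ghs}. For distortion with obnoxious alternatives see \cite{chen,voudouris}. On a segment our proof is just the two-candidate argument, and we claim no novelty for it there.

The closest work in high dimension is that of Gravin and Jia \cite{gj}, on the coordinatewise median for a \emph{desirable} facility. They also weight coordinate $j$ by $y_j^2$ and sum these weights over the agents; our bound on $\sum_i t_i$ is the counterpart of their equation (5). They go on to solve a nonlinear optimization problem. What we add, for an obnoxious facility, is the observation that agent $i$ is at least as close to $z+t_i(y-z)$ as to $z$. This lets the two-candidate argument finish the proof.

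\section{Conclusions and Open Problems}
\label{sec:conclusions}

The robustness and consistency bounds for coordinatewise voting are the values of $2/\alpha-1$ at the two vote thresholds $\alpha=\frac{1\mp\lambda}{2}$, whatever the dimension. Two questions about hypercubes raised in \cite{ib} are not settled by our argument.
\begin{enumerate}
\item What is the best tradeoff for strategyproof mechanisms in higher dimensions? Theorem~\ref{thm:cube} gives only an upper bound.
\item How much is lost in the square by insisting on group strategyproofness?
\end{enumerate}

\end{document}
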